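# The Price of Variance Adaptivity in Linear MDPs with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and $K$ episodes, Zhao et al. (2026) obtained regret $\tilde O(d\sqrt{H\Lambda}+d^5H^4)$ with $O(dH\log K)$ policy updates, where $\Lambda$ is the variance realized along the learner's trajectories. Their algorithm is efficient when there are few actions, but the known lower bounds of order $d$ use exponentially many. We show that two actions already force both the factor $d$ and nearly all of the updates.

First, we prove the regret lower bound
$$\Omega\Big(\min\big\{d\sqrt\Lambda,\ \sqrt d\,(H^2K\Lambda)^{1/4}\big\}\Big),$$
and we match it up to logarithms for $H=2$. The worst-case regret there is only $\tilde\Theta(\sqrt{dK})$, so variance adaptivity costs a factor $\sqrt d$. Second, even with a fixed initial state, regret $F(\sqrt\Lambda+1)$ requires $\Omega(dH\log K/\log(F\log K))$ updates. This is tight up to an absolute constant for $F$ between a polynomial in $(d,H,\log K)$ and a small power of $K$.

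## 1 Introduction

A variance-dependent regret bound says that learning is cheap when the environment is nearly deterministic. For linear MDPs (Jin et al., 2020), the worst-case regret is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). Li and Sun (2023) and Huang et al. (2023) made the leading term depend on a variance, leaving a remainder of order $K^{1/4}$. Zhao et al. (2026) removed that remainder. Their algorithm `VA-LSVI-UCB++` makes $O(dH\log K)$ policy updates and satisfies
$$\mathrm{Regret}(K)=\tilde O\Big(d\sqrt{H\min\{\mathrm{Var}^*_K,\mathrm{Var}^\pi_K\}}+d^5H^4\Big),\tag{1.1}$$
where both variances are summed along the trajectories actually played.

Two parts of this guarantee look improvable. The first is the factor $d$. The running time is linear in the number of actions, while the lower bound cited for optimality has $2^{\Theta(d)}$ actions. In linear contextual bandits with two actions, the worst-case factor drops to $\sqrt d$, even against adaptive contexts (Foster and Rakhlin, 2020).

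The second is the number of updates. For worst-case regret, a number growing as $\log\log K$ is enough in tabular MDPs with a fixed initial state (Qiao et al., 2022) and in linear bandits with i.i.d. contexts (Ruan et al., 2021). We therefore ask:

> *With few actions, are the factor $d$ and the $\log K$ updates artifacts of the algorithm, or does adapting to the realized variance force them?*

**Table 1.** Regret bounds (top) and numbers of policy updates (bottom). Here $\Lambda$ bounds the realized variance, and $F$ is as in Definition 3.2.

| Result | Setting | Bound |
|---|---|---|
| *Regret* | | |
| Zhao et al. (2026) | any finite action set | $\tilde O(d\sqrt{H\Lambda}+d^5H^4)$ |
| Zhou et al. (2021) | $2^{\Theta(d)}$ actions | $\Omega(d\sqrt{H^3K})$ |
| Jia et al. (2024) | two-armed bandits, eluder dimension $d$ | $\Omega(\min\{\sqrt{d\Lambda}+d,\sqrt K\})$ |
| **Theorem 5.1** | two actions | $\Omega(\min\{d\sqrt\Lambda,\sqrt d(H^2K\Lambda)^{1/4}\})$ |
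| **Theorem 5.2** | two actions, $H=2$ | $\tilde O(\min\{d\sqrt\Lambda,\sqrt d(K\Lambda)^{1/4}\})$ |
| *Updates* | | |
| Zhao et al. (2026) | any initial states | $O(dH\log K)$ |
| Qiao et al. (2022) | tabular, fixed initial state | $\Omega(dH\log\log K)$ |
| **Theorem 5.5** | two actions, fixed initial state | $\Omega(dH\log K/\log(F\log K))$ |

**Main contributions.**

- **The factor $d$ is necessary with two actions.** If the coefficient of $\sqrt\Lambda$ is below a small constant times $d$, the remainder must be $\Omega(H\sqrt K)$ (Theorem 5.1 and Corollary 5.3). This holds as soon as $K\ge2d^4$, so the loss cannot be hidden in logarithms of $K$.
- **The minimax rate for two actions and two stages.** It is $\tilde\Theta(\min\{d\sqrt\Lambda,\sqrt d(K\Lambda)^{1/4}\})$ (Theorems 5.1 and 5.2). Having few actions helps only when $\Lambda$ exceeds $K/d^2$.
- **The optimal number of updates.** At fixed $d$ and $H$, a guarantee of the form (1.1) needs $\Theta(dH\log K/\log\log K)$ updates, even with two actions and a fixed initial state (Theorem 5.5 and Corollary 5.6).

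**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The point mass at $s$ is $\delta_s$, and $\mathrm{kl}$ is the divergence between Bernoulli laws. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\log(dHK)$. We do not optimize constants.

## 2 Related Work

**Variance-dependent lower bounds.** Zhou et al. (2023) proved such bounds for tabular MDPs. He and Gu (2025) nearly matched the $\tilde O(d\sqrt\Lambda+d)$ linear bandit bound of Zhao et al. (2023), with no restriction on the number of actions.

For few actions, the closest result is by Jia et al. (2024). They showed that action-dependent variance forces regret $\Omega(\sqrt{d_{\rm elu}\Lambda})$, up to a cap of order $\sqrt K$, where $d_{\rm elu}$ is the eluder dimension. For linear models this gives a factor of about $\sqrt d$. Like them, we pair a known default action with an uncertain one, as in apple tasting (Helmbold et al., 2000).

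**Adaptive contexts.** Adaptive covariates can inflate regression error by $\sqrt d$ (Lattimore, 2023). Jin (2026) showed that adaptive action sets raise the worst-case regret of linear bandits to about $|\mathcal A|^{1/4}\sqrt{dK}$ when $|\mathcal A|\le d$. That lower bound hides, among decoys, an action correlated with the learner's posterior error. Our first construction uses the same idea, and Theorems 5.1 and 5.2 can be read as a variance-dependent counterpart of that rate. The outcome differs: with two actions the worst-case rate loses nothing polynomial, while the variance-dependent rate loses the full $\sqrt d$.

**Rare policy updates.** The determinant rule is due to Abbasi-Yadkori et al. (2011), and Wang et al. (2021) studied general thresholds for it in linear MDPs. Gao et al. (2021) proved an $\Omega(dH/\log d)$ lower bound. The tabular bound of Qiao et al. (2022) gives $\Omega(dH\log\log K)$. We borrow from these works the device of letting a deterministic policy reach only one of many sites.

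Ruan et al. (2021) proved an $\Omega(d\log K/\log(d\log K))$ bound for bandits with *adversarial* contexts. Gofer (2014) found a conflict between higher-order bounds and switching costs in adversarial online learning. Our bound on updates uses no adversary.

## 3 Preliminaries

**Definition 3.1 (Linear MDP).** An MDP with horizon $H$ is linear with known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\mu_h\rangle\in[0,1],$$
where $\theta_h$ is a vector of $d$ signed measures. We require $\|\phi\|_2\le1$, $\|\mu_h\|_2\le\sqrt d$, and $\|\int f\,d\theta_h\|_2\le\sqrt d$ whenever $|f|\le1$. Rewards are deterministic and known.

This is the model of Zhao et al. (2026). The last norm condition holds if the squared total variations of the coordinates of $\theta_h$ sum to at most $d$.

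**Protocol.** In episode $k$, an *initial-state rule* selects $s_1^k$. As in Zhao et al. (2026), it may depend on past trajectories, and we allow it to be randomized. The learner then executes a deterministic Markov policy $\pi^k$, chosen using the history and a private random seed. An *instance* is a linear MDP together with such a rule.

Let $V_h^*$ and $V_h^\pi$ be the usual value functions, and let $[\mathbb V_hV](s,a)$ be the variance of $V(s')$ for $s'\sim\mathbb P_h(\cdot\mid s,a)$. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \mathrm{Upd}_K=1+\#\{k<K:\pi^{k+1}\ne\pi^k\},$$
$$\mathrm{Var}^*_K=\sum_{k,h}[\mathbb V_hV^*_{h+1}](s_h^k,a_h^k),\qquad \mathrm{Var}^\pi_K=\sum_{k,h}[\mathbb V_hV^{\pi^k}_{h+1}](s_h^k,a_h^k).$$
Our lower bounds use $\mathrm{Var}_K=\max\{\mathrm{Var}_K^*,\mathrm{Var}_K^\pi\}$, so they apply to either variance and to their minimum.

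**Definition 3.2.** Fix $d,H,K$ and $F\ge1$. A learner is *$F$-adaptive* if, on every two-action linear MDP with a fixed initial state,
$$\mathbb P\Big(\mathrm{Regret}(K)\le F\big(\sqrt{\mathrm{Var}_K}+1\big)\Big)\ge0.9 .$$

By (1.1), `VA-LSVI-UCB++` is $F$-adaptive with $F=\tilde O(d^5H^4)$.

## 4 The Hard Instances

The two actions are called *try* and *skip*. Within each family, all members have the same features and rewards. Unused coordinates are zero.

### 4.1 Offers Drawn from the Posterior

Fix integers $n\ge8000$ and $g,m\ge1$ with $gn+3\le d$, and a scale $v\in(0,H-1]$. Put
$$J=n^2,\qquad L=Jm,\qquad\epsilon=\frac1{100\sqrt m}.$$
The hidden parameters are $\xi^1,\dots,\xi^g\in[-1,1]^n$, one for each of $g$ *groups*.

**The MDP.** There are three absorbing states $s_+,s_-,s_0$. The other states are *offers* $(i,u,b)$, where $i\in[g]$, $u\in\mathbb R^n$ is a unit vector, and $|b|\le2\sqrt n$. Skipping an offer leads to $s_0$. Trying it leads to $s_+$ with probability
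$$p=\frac12+\frac{\epsilon\,(u^\top\xi^i-b)}{\sqrt n}\in\Big[\frac12-3\epsilon,\frac12+3\epsilon\Big],\tag{4.1}$$
and to $s_-$ otherwise.

**Linear representation.** Use basis vectors $e_+,e_-,e_0$, and $e_{i,l}$ for $i\in[g]$, $l\in[n]$. Both actions at an absorbing state have the corresponding feature $e_+$, $e_-$ or $e_0$. Skipping an offer has feature $e_0$, and
$$\phi((i,u,b),\text{try})=\Big(\frac12-\frac{\epsilon b}{\sqrt n}\Big)e_++\Big(\frac12+\frac{\epsilon b}{\sqrt n}\Big)e_-+\frac{2\epsilon}{\sqrt n}\sum_lu_le_{i,l}.$$
Its squared norm is at most $\frac12+12\epsilon^2\le1$. The first three coordinates carry the measures $\delta_{s_+},\delta_{s_-},\delta_{s_0}$, and coordinate $(i,l)$ carries $\frac12\xi^i_l(\delta_{s_+}-\delta_{s_-})$. Each has total variation at most one. Let $\mu_1=0$ and $\mu_h=\frac v{H-1}(e_++\frac12e_0)$ for $h\ge2$. Then Definition 3.1 holds.

Under every policy, $s_+,s_-,s_0$ have stage-2 values $v,0,v/2$. So the advantage of trying over skipping is $v(p-\frac12)$. A try adds $v^2p(1-p)$ to both variances, and no other step adds anything.

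**The initial-state rule.** The groups are served one after another. Each has a secret index $j^*\in[J]\cup\{\infty\}$. We describe one group and drop the superscript $i$. It consists of rounds $j=1,\dots,\min\{j^*,J\}$, each run as follows.

1. Let $\nu_j$ be the law on $[-1,1]^n$ whose density is proportional to $e^{-\|\xi\|_2^2/2}$ times the likelihood, under (4.1), of the group's earlier tries. Let $\bar\xi_j$ be its mean.
2. If $j\ne j^*$, draw $\zeta_j\sim\nu_j$ with fresh randomness. If $j=j^*$, set $\zeta_j=\xi$.
3. Put $u_j=(\zeta_j-\bar\xi_j)/\|\zeta_j-\bar\xi_j\|_2$ and $b_j=u_j^\top\bar\xi_j+\sqrt n/14$. If the denominator vanishes, use a fixed unit vector.
4. Present the offer $(i,u_j,b_j)$ in consecutive episodes until it has been tried $m$ times or skipped $L$ times.

After the last group, every episode starts at $s_0$.

### 4.2 Sites with a Hidden Zero

Let $d\ge9$, and let $D=2^\ell$ be the largest power of two not exceeding $d/9$. Assume $H\ge\ell+3$. Fix an integer $S\ge2$ and $\rho\in(0,1/(4S^2)]$.

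**The MDP.** Every episode starts at the root of a binary tree with $D$ leaves. At an internal node, the two actions lead to the two children. At leaf $j$, one action stays put. The other leads to a state $(j,x)$ with $x$ uniform on $[S]$.

At $(j,x)$, skipping leads to an absorbing state $s_+$. Trying at a stage $h<H$ pays $\rho$. It then *fails*, leading to an absorbing state $s_-$, with probability $p_{j,h}(x)$, and otherwise leads to $s_+$. At stage $H$, the reward is $1$ at every state except $s_-$. All other rewards are zero.

A *site* is a pair $i=(j,h)$ with $\ell+2\le h\le H-1$. There are $N=D(H-\ell-2)$ sites. For $t\in[S]^N$, the MDP $\mathcal M_t$ has
$$p_i(x)=\frac{(x-t_i)^2}{2S^2}+2\rho\tag{4.2}$$
at each site $i$, and $p_{j,h}=0$ at the remaining stages. The MDP $\mathcal M_{t,i}$ is the same, except that the term $2\rho$ is removed at site $i$.

**Linear representation.** Give one coordinate to each tree node, one to each of $s_+$ and $s_-$, and one to each of the $D$ uniform laws on $\{(j,x):x\in[S]\}$. Apart from tries at the states $(j,x)$, each state-action pair gets the basis vector of its next-state law. With $\bar x=x/S$ and three more coordinates per leaf, put
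$$\phi((j,x),\text{try})=(1-\bar x)^2e_{j,0}+2\bar x(1-\bar x)e_{j,1}+\bar x^2e_{j,2}.$$

At stage $h$, coordinate $(j,l)$ carries $(1-c_l)\delta_{s_+}+c_l\delta_{s_-}$, where $c_0,c_1,c_2$ are the coefficients of $p_{j,h}$ in this polynomial basis. For (4.2), with $\bar t=t_i/S$, they are
$$\tfrac12\big(\bar t^2,\,-\bar t(1-\bar t),\,(1-\bar t)^2\big)+2\rho\,(1,1,1).$$
In all cases $c_l\in[-\frac18,1]$, so these measures have total variation at most $\frac54$. The squared total variations of all coordinates sum to at most $3D+1+3D\cdot\frac{25}{16}\le d$.

Every feature is a probability vector. Take $\mu_h=\rho\sum_{j,l}e_{j,l}$ for $h<H$. Let $\mu_H$ equal one on every used coordinate except that of $s_-$. Then Definition 3.1 holds.

## 5 Main Results

**Theorem 5.1 (Regret lower bound with two actions).** There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, $H\ge2$, $K\ge2d^4$ and $0<\Lambda\le H^2K$. For every learner, even one that knows $\Lambda$, there is a two-action instance on which $\mathrm{Var}_K\le\Lambda$ always holds and, with probability at least $1/4$,
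$$\mathrm{Regret}(K)\ge c_1\min\big\{d\sqrt\Lambda,\ \sqrt d\,(H^2K\Lambda)^{1/4}\big\}.$$

**Theorem 5.2 (Matching upper bound for two stages).** Let $H=2$, $K\ge d^2$ and $\Lambda\ge1$. There is a learner, given $\Lambda$, such that on every two-action instance with $\mathrm{Var}_K^*\le\Lambda$ almost surely,
$$\mathbb E[\mathrm{Regret}(K)]=O\Big(\min\big\{d\sqrt\Lambda,\ \sqrt d\,(K\Lambda)^{1/4}\big\}\ln^2(8K)\Big).$$

The proofs are in Appendices A and B. The first term in Theorem 5.2 is the known rate of Zhao et al. (2023). The second is new, and the learner that attains it is not computationally efficient.

**Corollary 5.3 (Coefficient versus remainder).** Let $d,H,K$ be as in Theorem 5.1. Suppose that on every two-action instance a learner has $\mathrm{Regret}(K)\le C\sqrt{\mathrm{Var}_K}+R$ with probability greater than $3/4$. If $C\le c_1d/2$, then
$$R\ge\frac{c_1^2\,dH\sqrt K}{4\max\{C,\,c_1\sqrt d/2\}}\ge\frac{c_1}2H\sqrt K .$$

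**Remark 5.4 (Scope).** The factor $d$ in (1.1) is therefore optimal in the regime where `VA-LSVI-UCB++` is efficient. It remains necessary if a $K^{1/4}$ remainder is allowed. Theorem 5.1 uses history-dependent initial states, as the protocol for (1.1) permits. For growing $H$, it leaves a gap of $\sqrt H$ to the leading term of (1.1).

**Theorem 5.5 (Update lower bound).** There is an absolute constant $c_2>0$ with the following property. Let $d\ge9$, $H\ge2\log_2d$, $F\ge1$ and $K\ge(500F)^{16}$. For every $F$-adaptive learner, there is a finite two-action linear MDP with a fixed initial state on which
$$\mathbb E[\mathrm{Upd}_K]\ge c_2\,\frac{dH\ln K}{\ln(F\ln K)}.$$

**Corollary 5.6 (Optimal number of updates).** For $d$ and $H$ as above, there is $F_0=\tilde O(d^5H^4)$ such that the following holds whenever $F_0^2\le F\le K^{1/16}/500$. The least worst-case value of $\mathbb E[\mathrm{Upd}_K]$ over $F$-adaptive learners is
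$$\Theta\big(dH\ln K/\ln F\big).$$

Both are proved in Appendix C. The upper bound in the corollary only requires raising the determinant threshold of `VA-LSVI-UCB++`.

**Remark 5.7 (Separation from worst-case regret).** For $d=9$ and $H=3$, the family in Section 4.2 has one site and is a two-armed linear bandit with i.i.d. contexts. On it, the bound $\Omega(\ln K/\ln(F\ln K))$ holds even for stochastic policies (Appendix C.3). For such bandits, $O(\log\log K)$ batches give $\tilde O(\sqrt K)$ regret (Ruan et al., 2021). The additional updates are thus caused by variance adaptivity.

## 6 Overview of Key Techniques

### 6.1 Decoys That Reveal Nothing

Skipping creates no variance, so it does not enlarge the regret that the learner is allowed. An offer that is good and repeated often must therefore be tested, however unlikely it was to be good.

Under the rule of Section 4.1, at most one offer per group points toward the true parameter. The rest point toward posterior samples. A decoy has exactly the law of the good offer, so they can be told apart only by trying them. A decoy also carries no information about $\xi$.

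Testing a decoy takes about $\epsilon^{-2}$ tries and yields only $O(1/n)$ nats about $\xi$. The posterior therefore stays spread out for $n^2$ rounds. With $v=1$, these rounds cost regret of order $n^2/\epsilon$ and variance of order $n^2/\epsilon^2$. The regret is thus $n$ times the square root of the variance. When $K$ is too small for $n\approx d$, we use several smaller groups, which gives the fourth root.

### 6.2 Correcting a Small Confidence Radius

For the upper bound, we use a confidence radius $z$ that is too small to be valid. Each violation can be repaired by a step that lowers the squared estimation error by $z^2$, while noise raises that error by at most $\Lambda$ in expectation. About $\Lambda/z^2$ repairs therefore suffice.

The learner treats every possible list of repairs as an expert, following the device of Ben-David et al. (2009). Up to logarithms, its regret is $zd+\sqrt{K\Lambda}/z$.

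### 6.3 Counting Histories by Records

In $\mathcal M_{t,i}$, one try is profitable and never fails. To exclude this possibility while running in $\mathcal M_t$, the learner must locate $t_i$, which takes $\Omega(\log K)$ bits. Variance adaptivity allows it only $O(F^2)$ failures in total.

Under a fixed policy, the values of $t_i$ that avoid failure in an episode form an interval, and these intervals are i.i.d. Only endpoints that are close to being records can separate two values that both have few failures. Each policy therefore reveals only $O(\log(F\log K))$ bits, however long it runs. The count is a backwards analysis in the style of Clarkson and Shor (1989).

## 7 Conclusion and Future Work

Adapting to the realized variance has two costs that worst-case analysis does not show. With two actions, it raises the dimension factor from $\sqrt d$ to $d$. With a fixed initial state, it forces nearly logarithmically many updates.

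Two questions remain. We do not know whether the full product $d\sqrt H$ is necessary with two actions, since our rule controls the state only at the first stage. We also do not know whether the fourth-root rate can be attained efficiently.

## Appendix A. Proofs of Theorem 5.1 and Corollary 5.3

Use the instance of Section 4.1. Draw each $\xi^i$ from the density proportional to $e^{-\|\xi\|_2^2/2}$ on $[-1,1]^n$. Set each $j^*$ to $\infty$ with probability $1/2$, and draw it uniformly from $[J]$ otherwise. All these draws are independent.

In the next two lemmas we fix a group, and condition on the learner's seed and on everything before that group. This does not change the law of the group's $(\xi,j^*)$. Write $\mathbb P_j$ for the law given $j^*=j$. Let $\mathcal H_j$ be the history before round $j$, including $\zeta_1,\dots,\zeta_{j-1}$.

### A.1 The Posterior

**Lemma A.1.** Under $\mathbb P_\infty$, for every $j\in[J]$, the conditional law of $\xi$ given $\mathcal H_j$ is $\nu_j$. Moreover,
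$$\mathbb P_\infty\big(u_j^\top\xi-b_j>-\sqrt n/28\big)\le0.1,\qquad\mathbb P_\infty\big(\|\xi-\bar\xi_j\|_2\le\sqrt n/7\big)\le0.1 .$$

*Proof.* Under $\mathbb P_\infty$, the actions and the vectors $\zeta_j$ are generated from the past without reference to $\xi$. So at every time, the posterior is proportional to the prior times the likelihood of the tries. This proves the first claim.

Each likelihood factor is positive and affine in $\xi$ on the cube, hence log-concave. By Lemma D.1, at every time,
$$\mathrm{Var}(u^\top\xi\mid\text{past})\le1\quad\text{for all unit vectors }u.\tag{A.1}$$
Given $\mathcal H_j$ and $\zeta_j$, the variable $u_j^\top\xi-b_j$ has mean $-\sqrt n/14$ and variance at most one. Chebyshev's inequality bounds the first probability by $784/n\le0.1$.

For the second probability, consider one try, and let $\bar p$ be the posterior mean of (4.1) just before it. The conditional mutual information between $\xi$ and its outcome is
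$$\mathbb E[\mathrm{kl}(p,\bar p)\mid\text{past}]\le\frac{\mathrm{Var}(p\mid\text{past})}{\bar p(1-\bar p)}\le\frac{5\epsilon^2}n,$$
where we used (A.1) and $\bar p(1-\bar p)\ge1/5$. There are at most $Jm$ tries, and nothing else carries information. The chain rule gives $I(\xi;\mathcal H_j)\le5Jm\epsilon^2/n=n/2000$.

Since $\int_{-1}^1e^{-s^2/2}ds\ge5/3$, the prior density is at most $0.6^n$. A ball of radius $\sqrt n/7$ has volume at most $(\sqrt{2\pi e}/7)^n$, so its prior mass is at most $e^{-n}$. The second event therefore has probability at most $e^{-n}$ under the product of the marginals of $\xi$ and $\mathcal H_j$.

If $q$ is its true probability, data processing gives $qn-\ln2\le n/2000$. Hence $q\le0.1$. ∎

### A.2 The Regret of One Group

**Lemma A.2.** Let $y=vL\epsilon/28$, and let $Y$ be the minimum of $y$ and the regret incurred during the group. Then $\mathbb E[Y]\ge0.35\,y$.

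*Proof.* Let $T_j$ be the event that round $j$ ends with $m$ tries, and put $q=\frac1J\sum_j\mathbb P_\infty(T_j)$.

*The case $j^*=\infty$.* If $T_j$ occurs and $u_j^\top\xi-b_j\le-\sqrt n/28$, then round $j$ costs at least $mv\epsilon/28=y/J$. Every episode has nonnegative regret, so Lemma A.1 gives
$$\mathbb E_\infty[Y]\ge(q-0.1)\,y.\tag{A.2}$$

*The case $j^*=j\in[J]$.* The pair $(\mathcal H_j,\xi)$ has the same law under $\mathbb P_j$ and $\mathbb P_\infty$. Since $\nu_j$ is the posterior, so does the pair $(\mathcal H_j,\zeta_j)$.

Draw the outcomes of all $m$ potential tries of round $j$ in advance. Then $T_j$ is a fixed function of $(\mathcal H_j,\zeta_j)$ and these outcomes. Given $(\mathcal H_j,\zeta_j)$, under either law, the outcomes are a mixture of i.i.d. Bernoulli$(p)$ sequences with $|p-\frac12|\le3\epsilon$.

We have $\mathrm{kl}(p,\frac12)\le36\epsilon^2$. By Pinsker's inequality, every such mixture is within total variation $\sqrt{18m}\,\epsilon\le0.05$ of $m$ fair coins. Consequently,
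$$\mathbb P_j(T_j)\le\mathbb P_\infty(T_j)+0.1 .$$

Under $\mathbb P_j$, we have $u_j^\top\xi-b_j=\|\xi-\bar\xi_j\|_2-\sqrt n/14$. By Lemma A.1, this is at least $\sqrt n/14$ with probability at least $0.9$. If in addition $T_j$ does not occur, the $L$ skips cost at least $Lv\epsilon/14\ge y$. Therefore
$$\frac1J\sum_{j=1}^J\mathbb E_j[Y]\ge(0.8-q)\,y.\tag{A.3}$$
Averaging (A.2) and (A.3) proves the lemma. ∎

### A.3 Choice of Parameters

*Proof of Theorem 5.1.* Take $d_0=8003$ and put $n_*=\min\{d,\sqrt{H^2K/\Lambda}\}\ge1$. The minimum in the theorem equals $\sqrt{dn_*\Lambda}$. Choose
$$n=\max\big\{8000,\lfloor\min\{d-3,n_*\}\rfloor\big\},\qquad g=\Big\lfloor\frac{d-3}n\Big\rfloor,\qquad m=\Big\lfloor\frac K{2gn^4}\Big\rfloor .$$
Then $n_*/2\le n\le8000n_*$ and $d/4\le gn\le d-3$. Also $m\ge1$, because $gn^4\le d^4$. The groups occupy at most $gJ(m+L)\le2gn^4m\le K$ episodes.

There are at most $\tau=gn^2m$ tries of offers, and $\tau\ge K/(4n^2)$. Set $v=\min\{H-1,\sqrt{\Lambda/\tau}\}$. Then $\mathrm{Var}_K\le v^2\tau\le\Lambda$ always. Moreover,
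$$(H-1)^2\tau\ge\frac{H^2K}{16n^2}\ge\frac{n_*^2\Lambda}{16n^2},$$
so $v\sqrt\tau\ge\sqrt\Lambda/32000$.

By Lemma A.2, the sum of $Y$ over the groups lies in $[0,gy]$ and has mean at least $0.35\,gy$. It is thus at least $gy/8$ with probability at least $(0.35-0.125)/0.875>1/4$. This probability remains at least $1/4$ for some fixed choice of the parameters $\xi^i$ and the secret indices. That choice defines the instance. Finally,
$$\frac{gy}8=\frac{v\sqrt\tau\,\sqrt{gn\cdot n}}{22400}\ge c_1\sqrt{dn_*\Lambda}$$
for an absolute constant $c_1>0$. ∎

*Proof of Corollary 5.3.* Let $C'=\max\{C,c_1\sqrt d/2\}$ and $\Lambda=(c_1\sqrt d/(2C'))^4H^2K$. Then $H^2K/d^2\le\Lambda\le H^2K$. By Theorem 5.1, with probability at least $1/4$ the regret is at least
$$\frac{c_1^2dH\sqrt K}{2C'}=2C'\sqrt\Lambda .$$
This event intersects the event on which the assumed bound holds. Hence $R\ge C'\sqrt\Lambda$. ∎

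## Appendix B. Proof of Theorem 5.2

For $H=2$, the function $V_2^*=\max_ar_2(\cdot,a)$ is known, and the learner acts greedily at stage 2. Let $a_k$ be its first action in episode $k$. Put
$$x_{k,a}=\phi(s_1^k,a),\qquad x_k=x_{k,a_k},\qquad y_k=r_1(s_1^k,a_k)+V_2^*(s_2^k)\in[0,2].$$
Then $y_k=x_k^\top w+\varepsilon_k$, where $w=\mu_1+\int V_2^*\,d\theta_1$ has norm at most $2\sqrt d$. The noise is conditionally centered, satisfies $|\varepsilon_k|\le1$, and has conditional variances with $\sum_k\sigma_k^2=\mathrm{Var}_K^*$. Features are nonzero, since they represent probability measures. Write $\iota=\ln(8K)$.

### B.1 Weighted Regression with Repairs

We weight each sample by its inverse uncertainty, in the manner of He et al. (2022):
$$\Sigma_1=\frac I{4d},\qquad\|x\|_k=\|x\|_{\Sigma_k^{-1}},\qquad\omega_k=\frac1{\|x_k\|_k},\qquad\Sigma_{k+1}=\Sigma_k+\omega_kx_kx_k^\top .$$
For a radius $z\ge1$, define the bonus $b_{k,a}=2\min\{1,z\|x_{k,a}\|_k\}$.

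**Lemma B.1.** For any sequence of actions, $\sum_kb_{k,a_k}\le8zd\iota$.

*Proof.* We have $\omega_kx_k^\top x_k\le\sqrt{\operatorname{tr}\Sigma_k}$, so $\operatorname{tr}\Sigma_k\le k^2/4$ by induction. Therefore
$$\sum_k\ln(1+\|x_k\|_k)=\ln\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le2d\ln(K+1).$$
The claim follows from $\min\{1,zs\}\le2z\ln(1+s)$ for $s\ge0$. ∎

An *expert* $e$ is a finite list of triples $(i,a,\varsigma)\in[K]\times\mathcal A\times\{\pm1\}$, and $|e|$ is its length. In episode $k$, it forms the estimate
$$w_k^e=\Sigma_k^{-1}\Big(\sum_{i<k}\omega_ix_iy_i+z\sum_{(i,a,\varsigma)\in e,\ i\le k}\varsigma\,\frac{x_{i,a}}{\|x_{i,a}\|_i}\Big).$$
It recommends an action $a_k^e$ that maximizes $x_{k,a}^\top w_k^e+z\|x_{k,a}\|_k$.

Call $e$ *accurate* if $|x_{k,a}^\top(w_k^e-w)|\le z\|x_{k,a}\|_k$ for all $k$ and $a$. By optimism, and because all means lie in $[0,2]$, an accurate expert satisfies
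$$\max_ax_{k,a}^\top w\le x_{k,a_k^e}^\top w+b_{k,a_k^e}.\tag{B.1}$$

**Lemma B.2.** For any learner, there is a random accurate expert $e^*$ with $\mathbb E|e^*|\le(1+\Lambda)/z^2$.

*Proof.* We build $e^*$ online, using knowledge of $w$. Let $\Delta$ be its current estimate minus $w$, and let $\Phi=\|\Delta\|_{\Sigma_k}^2$. Initially $\Phi\le1$.

In episode $k$, as long as some action $a$ violates accuracy, append $(k,a,\varsigma)$ with $\varsigma=-\operatorname{sign}(x_{k,a}^\top\Delta)$. Each such repair changes $\Phi$ by
$$z^2-\frac{2z|x_{k,a}^\top\Delta|}{\|x_{k,a}\|_k}\le-z^2,$$
so this loop terminates.

After $y_k$ is observed, the new error $\Delta'$ satisfies $\Sigma_{k+1}\Delta'=\Sigma_k\Delta+\omega_kx_k\varepsilon_k$. Expand its squared $\Sigma_{k+1}^{-1}$-norm and use $\Sigma_{k+1}^{-1}\preceq\Sigma_k^{-1}$. The new potential satisfies
$$\Phi'\le\Phi+2c_k\varepsilon_k+\varepsilon_k^2,\qquad c_k=\omega_kx_k^\top\Sigma_{k+1}^{-1}\Sigma_k\Delta,\qquad|c_k|\le\sqrt\Phi .\tag{B.2}$$
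The coefficient $c_k$ is determined before $\varepsilon_k$ is drawn, so the conditional expected increase is at most $\sigma_k^2$. Since $\Phi\ge0$, summing over episodes gives $z^2\,\mathbb E|e^*|\le1+\Lambda$. ∎

### B.2 The Case $\Lambda\le K/d^2$

The learner follows the empty expert with $z=6\sqrt\Lambda\,\iota$. Let $\Phi_k$ be that expert's potential in episode $k$.

Apply Lemma D.2 twice, each time with failure probability $1/(8K)$. Apply it to $(c_k/z)\mathbf 1\{\Phi_k\le z^2\}\varepsilon_k$ with step $1/\sqrt\Lambda$, and to $\varepsilon_k^2-\sigma_k^2$ with step $1$. On the resulting event, (B.2) and induction on $k$ give
$$\Phi_k\le1+4z\sqrt\Lambda\,\iota+2\Lambda+\iota\le z^2\qquad\text{for all }k.$$
By Cauchy–Schwarz, the empty expert is then accurate. By (B.1) and Lemma B.1, the expected regret is at most $48d\sqrt\Lambda\,\iota^2+1$.

### B.3 The Case $\Lambda>K/d^2$

Set $z^2=\sqrt{K\Lambda}/d\ge1$ and $\gamma=\sqrt{\Lambda/K}/z$. Give expert $e$ the prior weight $p_e=\frac12(8K)^{-|e|}$. These weights sum to one. Define the observed and mean losses, both in $[0,1]$, by
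$$\ell_k=\tfrac14(4-y_k-b_{k,a_k}),\qquad\bar\ell_{k,a}=\tfrac14(4-x_{k,a}^\top w-b_{k,a}).$$

The learner runs exponential weights with implicit exploration (Neu, 2015). It follows expert $e$ with probability proportional to $p_e\exp(-\gamma\sum_{i<k}\hat\ell_{i,a_i^e})$. Here
$$\hat\ell_{k,a}=\frac{\ell_k\mathbf 1\{a_k=a\}}{P_k(a)+\gamma},$$
and $P_k$ is the resulting law of $a_k$.

The exponential weights inequality for nonnegative losses gives, on every path and for every $e$,
$$\sum_{k,a}P_k(a)\hat\ell_{k,a}\le\sum_k\hat\ell_{k,a_k^e}+\frac{\ln(1/p_e)}\gamma+\frac\gamma2\sum_{k,a}P_k(a)\hat\ell_{k,a}^2 .$$
The left side equals $\sum_k\ell_k-\gamma\sum_{k,a}\hat\ell_{k,a}$. Also $P_k(a)\hat\ell_{k,a}^2\le\hat\ell_{k,a}$ and $\mathbb E\sum_a\hat\ell_{k,a}\le2$. With $\Gamma=\mathbb E\ln(1/p_{e^*})$, we obtain
$$\mathbb E\sum_k\bar\ell_{k,a_k}\le\mathbb E\sum_k\hat\ell_{k,a_k^{e^*}}+\frac\Gamma\gamma+3\gamma K.\tag{B.3}$$

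Next, the inequality $s/(1+s)\le\ln(1+s)$ gives $e^{\gamma\hat\ell_{k,a}}\le1+\gamma\ell_k/P_k(a)$ when $a_k=a$. So the conditional mean of $e^{\gamma(\hat\ell_{k,a}-\bar\ell_{k,a})}$ is at most one. Hence
$$Z=\sum_ep_e\exp\Big(\gamma\sum_k\big(\hat\ell_{k,a_k^e}-\bar\ell_{k,a_k^e}\big)\Big)$$
has mean at most one, and $\mathbb E\ln Z\le0$. Keeping only the term of $e^*$ yields
$$\mathbb E\sum_k\big(\hat\ell_{k,a_k^{e^*}}-\bar\ell_{k,a_k^{e^*}}\big)\le\frac\Gamma\gamma.\tag{B.4}$$

By (B.1), the regret of episode $k$ is at most $4(\bar\ell_{k,a_k}-\bar\ell_{k,a_k^{e^*}})+b_{k,a_k}$. In the present case $\Lambda/z^2\ge1$, so Lemma B.2 gives $\Gamma\le3\Lambda\iota/z^2$. Combining (B.3), (B.4) and Lemma B.1,
$$\mathbb E[\mathrm{Regret}(K)]\le\frac{24\Lambda\iota}{\gamma z^2}+12\gamma K+8zd\iota\le44\,\iota\sqrt d\,(K\Lambda)^{1/4}.$$
This completes the proof. ∎

## Appendix C. Proofs of Theorem 5.5 and Corollary 5.6

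Use the family of Section 4.2 with
$$G=10^4F^2,\qquad S=\lfloor K^{1/4}\rfloor,\qquad\rho=GS/K.$$
The assumption $K\ge(500F)^{16}$ gives $S\ge400G^2$. In particular, $\rho\le G/S^3\le1/(4S^2)$.

We generate episode $k$ from an independent uniform pair $(X_k,U_k)\in[S]\times[0,1]$. The state drawn on leaving a leaf has $x=X_k$, and a try at site $i$ fails when $U_k\le p_i(X_k)$. Let $\mathbb E_k$ denote expectation given the past and $\pi^k$.

### C.1 An Adaptive Learner Locates the Hidden Points

**Lemma C.1.** Fix an $F$-adaptive learner, a vector $t$ and a site $i$. In $\mathcal M_t$, with probability at least $0.74$, there are at most $G/4$ failures in total and a strict majority of the tries at site $i$ have $x=t_i$.

*Proof.* A deterministic policy visits at most one site $i'$, where it tries on some set $T\subseteq[S]$. Its value is $1+\frac1S\sum_{x\in T}(\rho-p_{i'}(x))$, or $1$ if it visits no site.

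In both $\mathcal M_t$ and $\mathcal M_{t,i}$, every try at a site has $p\ge2\rho$, with one exception: the try at $(i,t_i)$ in $\mathcal M_{t,i}$ has $p=0$. The optimal values are therefore $1$ and $1+\rho/S$. Let $\lambda_k$ be the conditional probability of a failure in episode $k$. Since $p-\rho\ge p/2$ outside the exception, in both MDPs
$$\sum_k\lambda_k\le2\,\mathrm{Regret}(K).\tag{C.1}$$

*Step 1: the regret is small in both MDPs.* Let $W_k$ be the contribution of episode $k$ to $\mathrm{Var}_K^*+\mathrm{Var}_K^\pi$. Only the draw of $x$ and the try contribute. Each of the four resulting terms is at most $1/4$, so $W_k\in[0,1]$.

For $V^*$, the draw contributes at most $\rho^2$, and the try contributes at most $\lambda_k$ in expectation. For $V^{\pi^k}$, the expected contribution is the variance of the return. This is at most $\mathbb E_k(\text{return}-1)^2\le\rho^2+\lambda_k$.

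Now use $K\rho^2\le G$, (C.1) and Lemma D.3. With probability at least $0.99$, we have $\mathrm{Var}_K\le8\,\mathrm{Regret}(K)+4G+5$. So with probability at least $0.89$,
$$\mathrm{Regret}(K)\le F\sqrt{8\,\mathrm{Regret}(K)+4G+5}+F\le\tfrac12\mathrm{Regret}(K)+4F^2+201F^2+F.$$
On this event,
$$\mathrm{Regret}(K)\le412F^2\le G/20.\tag{C.2}$$

*Step 2: site $i$ is tried often.* Put $n_0=\lceil GS^2\rceil$. In $\mathcal M_{t,i}$, let $q_k\le1/S$ be the conditional probability that episode $k$ tries at $(i,t_i)$. That episode has regret at least $(1/S-q_k)\rho$. Since $K\rho/S=G$, inequality (C.2) forces $\sum_kq_k\ge0.95K/S$.

By Lemma D.3, with probability at least $0.88$ there are at least $0.475S^3-5\ge n_0$ tries at site $i$ in $\mathcal M_{t,i}$.

Run $\mathcal M_t$ and $\mathcal M_{t,i}$ with the same seed and the same pairs $(X_k,U_k)$. The runs agree until a try at site $i$ has $U_k$ in an interval of length $2\rho$. This happens within the first $n_0$ such tries with probability at most $2\rho n_0\le4G^2/S\le0.01$. So in $\mathcal M_t$, site $i$ receives at least $n_0$ tries with probability at least $0.87$.

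*Step 3: few tries miss.* In $\mathcal M_t$, inequalities (C.1) and (C.2) give $\sum_k\lambda_k\le G/10$ with probability at least $0.89$. A try at site $i$ with $x\ne t_i$ fails with probability at least $1/(2S^2)$. So episode $k$ contains such a try with conditional probability at most $2S^2\lambda_k$.

Apply Lemma D.3 twice, at a further cost of $0.02$ in probability. There are then at most $G/5+5\le G/4$ failures, and at most $0.4GS^2+5<n_0/2$ tries at site $i$ with $x\ne t_i$. Together with Step 2, the total exceptional probability is at most $0.13+0.11+0.02=0.26$. ∎

### C.2 Locating a Point Takes Many Policies

A *block* is a maximal run of consecutive episodes with the same policy. Let $M_i$ be the number of blocks whose policy visits site $i$. Each policy visits at most one site, so $\mathrm{Upd}_K\ge\sum_iM_i$.

**Lemma C.2.** Let $t$ be uniform on $[S]^N$, and run any learner in $\mathcal M_t$. Let $\hat t_i$ be any function of the history. For integers $B,M\ge0$, put $\kappa=1+2(B+1)(1+\ln K)$. Then
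$$\mathbb P\big(\hat t_i=t_i,\ M_i\le M,\ \text{and there are at most }B\text{ failures}\big)\le\kappa^M/S .$$

*Proof.* Fix the seed and all coordinates of $t$ except $t_i$. Generate $S$ runs, one for each value $\tau$ of $t_i$, from the same pairs $(X_k,U_k)$.

Let $\mathfrak h_m(\tau)$ be the history of run $\tau$ just before its $(m+1)$-st block at site $i$. If there is no such block, let it be the complete history. Let $\mathcal Z_m$ be the set of distinct histories $\mathfrak h_m(\tau)$ that contain at most $B$ failures. Episodes that do not visit site $i$ do not depend on $\tau$, so $|\mathcal Z_0|\le1$. We claim that
$$\mathbb E|\mathcal Z_{m+1}|\le\kappa\,\mathbb E|\mathcal Z_m|.\tag{C.3}$$

Every member of $\mathcal Z_{m+1}$ extends a member of $\mathcal Z_m$, and a complete history has only itself as an extension. So consider a history $\mathfrak h$ of $k-1<K$ episodes. Whether $\mathfrak h\in\mathcal Z_m$ depends only on the pairs before episode $k$. Moreover, $\mathfrak h$ determines the policy $\pi$ of the block that starts at $k$.

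*Intervals.* For $k\le j\le K$, let $I_j$ be the set of $\tau\in[S]$ for which $\pi$ would not fail in episode $j$. It is all of $[S]$ if $\pi$ does not try at $X_j$. Otherwise it is an interval, because (4.2) is convex in $t_i$.

Write $I_j=\{\tau:\alpha_j\le\tau\le\beta_j\}$, with $(\alpha_j,\beta_j)=(S+1,0)$ if it is empty. The pairs $(\alpha_j,\beta_j)$ are i.i.d. and independent of the event $\mathfrak h\in\mathcal Z_m$.

*Records.* Call $j$ a *left record* if at most $B$ indices $j'\in[k,j)$ have $\alpha_{j'}\ge\alpha_j$. Define a *right record* in the same way, using $\beta_{j'}\le\beta_j$.

In any list of numbers, at most $B+1$ entries have at most $B$ other entries at least as large. By exchangeability, $j$ is a left record with probability at most $(B+1)/(j-k+1)$, and the same holds on the right. The expected total number of records is therefore at most $\kappa-1$.

*Counting extensions.* Cut $[S]$ just below $\alpha_j$ for each left record, and just above $\beta_j$ for each right record. Suppose that $\tau<\tau'$ give different extensions of $\mathfrak h$ in $\mathcal Z_{m+1}$. Their runs first differ in some episode $j$ of the block that starts at $k$, and exactly one of $\tau,\tau'$ lies in $I_j$.

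If it is $\tau'$, then $\tau<\alpha_j\le\tau'$. Every $j'\in[k,j)$ with $\alpha_{j'}\ge\alpha_j$ is then a failure of run $\tau$, so $j$ is a left record. If it is $\tau$, the symmetric argument shows that $j$ is a right record. In either case, a cut separates $\tau$ from $\tau'$.

So the number of extensions of $\mathfrak h$ is at most one more than the number of records. Taking expectations and summing over $\mathfrak h$ proves (C.3).

On the event in the lemma, $\mathfrak h_M(t_i)$ is the complete history, belongs to $\mathcal Z_M$, and determines $t_i$ through $\hat t_i$. So for fixed pairs $(X_k,U_k)$, at most $|\mathcal Z_M|$ values of $t_i$ realize the event. Since $t_i$ is uniform and independent of these pairs, the probability is at most $\mathbb E|\mathcal Z_M|/S\le\kappa^M/S$. ∎

### C.3 Completing the Proofs

*Proof of Theorem 5.5.* Draw $t$ uniformly. Let $\hat t_i$ be the most frequently tried $x$ at site $i$, with ties broken in a fixed way. Apply Lemma C.2 with $B=\lfloor G/4\rfloor$ and $M=\lfloor\ln(S/5)/\ln\kappa\rfloor$. Together with Lemma C.1, it gives
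$$\mathbb P(M_i\ge M+1)\ge0.74-0.2\ge\tfrac12 .$$
Summing over the sites,
$$\mathbb E[\mathrm{Upd}_K]\ge\frac{N\ln(S/5)}{2\ln\kappa}.$$
This bound holds on average over $t$, and hence for some $t$.

Since $D>d/18$ and $H-\ell-2\ge H/2$, we have $N\ge dH/36$. Finally, $\ln(S/5)\ge\frac18\ln K$ and $\ln\kappa=O(\ln(F\ln K))$. ∎

*Stochastic policies (Remark 5.7).* Let $N=1$. In Lemma C.1, weight each sum over $x$ by the probability of trying at $x$. The expected contribution to $\mathrm{Var}_K^\pi$ is still at most the variance of the return, so the proof is unchanged. In Lemma C.2, count every block as visiting the site, and append the coins that execute the policy to $(X_k,U_k)$. The intervals $I_j$ remain i.i.d., so that proof is unchanged as well.

*Proof of Corollary 5.6.* Replace the determinant threshold $2$ in `VA-LSVI-UCB++` by $\eta\ge2$. The threshold enters the analysis of Zhao et al. (2026) in two places.

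First, the count in their Appendix A.1 becomes $1+O(dH\ln K/\ln\eta)$. It is no larger than before, so their covering and concentration bounds remain valid.

Second, in their Appendix B.2, the ratio of elliptical norms between the last update and the current episode is at most $\sqrt\eta$. This multiplies the bonus sums in their value-difference bounds by at most $\sqrt\eta$.

Write $\Lambda=\min\{\mathrm{Var}_K^*,\mathrm{Var}_K^\pi\}$. Their inequality for the total estimated variance, in Appendix B.3, becomes
$$V_{\rm est}\le\Lambda+\sqrt\eta\;\tilde O\big(d^4H^{3.5}\sqrt{V_{\rm est}}+d^{7.5}H^7\big).$$
It follows that $V_{\rm est}\le2\Lambda+\tilde O(\eta d^8H^7)$, and that the regret is $\tilde O(d\sqrt{\eta H\Lambda}+\eta d^5H^4)$.

The modified algorithm is thus $\eta F_0$-adaptive for some $F_0=\tilde O(d^5H^4)$, which we take to be at least $\max\{2,\ln K\}$. Choosing $\eta=F/F_0\ge\sqrt F$ gives the upper bound. The lower bound is Theorem 5.5, since $\ln(F\ln K)\le2\ln F$. ∎

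## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Brascamp and Lieb, 1976, Theorem 5.1).** Suppose that $\xi\in\mathbb R^n$ has density proportional to $e^{-\|\xi\|_2^2/2}f(\xi)$, where $f\ge0$ is log-concave. Then $\mathrm{Var}(u^\top\xi)\le1$ for every unit vector $u$.

**Lemma D.2 (Freedman, 1975).** Let $Y_1,\dots,Y_K$ be martingale differences with $|Y_k|\le1$. Fix a step $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\le K$,
$$\sum_{i\le k}Y_i\le\lambda\sum_{i\le k}\mathbb E[Y_i^2\mid\text{past}]+\frac{\ln(1/\delta)}\lambda .$$

**Lemma D.3.** Let $W_1,\dots,W_K\in[0,1]$ be adapted, and put $A=\sum_k\mathbb E[W_k\mid\text{past}]$. Each of the inequalities $\sum_kW_k\le2A+5$ and $\sum_kW_k\ge A/2-5$ holds with probability at least $0.99$.

*Proof.* On $[0,1]$, we have $e^s\le1+2s$ and $e^{-s}\le1-s/2$. So $\exp(\sum_kW_k-2A)$ and $\exp(A/2-\sum_kW_k)$ both have mean at most one. The claims follow from Markov's inequality and $e^{-5}<0.01$. ∎
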